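\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\blacksquare$\vspace{2ex}}

\DeclareMathOperator{\Pb}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\op}{^{\star}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\CF}{\mathcal{F}}

\title{The Asymptotic Cost of Average-in-Time Chance Constraints for Multivariable Non-Minimum-Phase Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

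\begin{document}
\maketitle

\begin{abstract}
Constraints that need to hold only for a given share of the time are a common specification in stochastic predictive control, yet little is known about the best performance they admit. This paper studies the optimal cost of multivariable non-minimum-phase plants as the violation levels approach their lowest possible values. The plant is linear and right-invertible with a common delay, and groups of outputs are constrained to compact sets. The disturbances are additive and i.i.d., with finite variance and with unbounded support along the unstable zero dynamics.

For every such plant, the problem over all nonlinear and randomized controllers is reduced, on the logarithmic scale, to the choice of a periodic schedule for releasing the constraints. For every configuration of zero directions and almost every location of the unstable zeros, the optimal quadratic cost is then $\exp((2\Lambda+o(1))/\de)$. Here $\de$ is the slack in the violation levels, and $\Lambda$ is the value of a deterministic problem of assigning zeros to releases. For a joint constraint of support rank $\rho$ and directions in general position, $\Lambda$ is the sum of the log-moduli of only every $\rho$-th unstable zero. For other directions, evenly spaced releases can be strictly suboptimal. A family of plants is also given in which the exponent fails to exist for a dense set of zero locations.
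\end{abstract}

\section{Introduction}

In many control problems, an occasional violation of the constraints is acceptable, provided that its frequency is limited. Stochastic Model Predictive Control (SMPC) uses this freedom to improve the performance. Two basic questions are how much can be gained from a given violation level, and how a controller should spend it.

Schildbach, Fagiano, Frei and Morari \cite{SFFM} pose these questions as an optimal control problem, in which the average cost is minimized subject to a bound on the time-average of the violations. Since this problem is generally intractable, they approximate it by Scenario-Based MPC (SCMPC), with a sample size based on the \emph{support rank} of the constraint \cite{SFM}. Their analysis concerns the violations, and the optimal cost is left open. Other schemes adapt the constraints to the observed violations \cite{Korda}, and averaged near-optimality has been obtained for MPC with risk-averse constraints \cite{Schiessl}. These results do not say how large the optimal cost is.

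The theory of performance limitations points to the unstable zeros of the plant. They restrict the states that can be stabilized under hard output constraints \cite{Saberi}, and they impose a minimal output energy, because the output has to stabilize the zero dynamics \cite{Seron}. For scalar outputs, information-theoretic bounds on the output norm involve the sum of their log-moduli \cite{FangZhu}. The same sum, taken over the poles, appears in the data-rate theorem \cite{NairEvans}. A related trade-off, between the cost and the frequency of actuation or sensing, is studied in sparse and event-based control \cite{Ballotta,Nishida}. Evenly spaced schedules are known to be optimal for sampling the full state at an integer average interval \cite{Antunes}.

This paper determines the growth rate of the optimal cost for \emph{multivariable} non-minimum-phase plants, in the limit where the slack in the violation levels tends to zero. It covers any number of compact output constraints of any support rank. The plant must be right-invertible with a common delay, and its additive i.i.d.\ disturbances must be unbounded along the unstable zero dynamics.

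The first contribution is a reduction that holds for every such plant. On the logarithmic scale, and up to an arbitrarily small relative change of the slack, no controller improves on a periodic affine one that releases the constraints at times fixed in advance (Theorem \ref{The:Reduction}).

The second and main contribution is the exact exponent, for every configuration of zero directions and almost every location of the zeros (Theorem \ref{The:Exponent}). It is generally not the familiar sum of log-moduli. If these are $\lambda_1\geq\lambda_2\geq\dots$ and the directions are in general position, then a joint constraint of support rank $\rho$ has the exponent
\begin{equation*}
\lambda_1+\lambda_{\rho+1}+\lambda_{2\rho+1}+\dots
\end{equation*}
(Theorem \ref{The:General}). Thus the support rank, which was introduced to count scenarios, also governs the cost that no controller can avoid.

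Finally, two natural strengthenings are shown to be false. The exceptional zero locations cannot be omitted: in a family of plants with two outputs, the exponent does not exist on a dense set (Theorem \ref{The:Resonance}). Moreover, evenly spaced releases are not always optimal (Section \ref{Sec:Uneven}).

Section \ref{Sec:OCP} states the problem, and Section \ref{Sec:Release} reduces it to release schedules. Section \ref{Sec:Structure} derives the exponent, Section \ref{Sec:Exam} evaluates it for examples, and Section \ref{Sec:Conc} concludes.

\section{Optimal Control Problem}\label{Sec:OCP}

Consider the system
\begin{equation}\label{Equ:System}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\BR^n,\quad u_t\in\BR^m,
\end{equation}
with a fixed initial state and i.i.d.\ disturbances $w_t$. The state is measured, and a \emph{policy} may be nonlinear, randomized and dependent on the entire past. Formally, $u_t$ and $w_{t-1}$ are adapted to a filtration $\CF_t$, and $w_t$ is independent of $\CF_t$. This class contains the static feedback laws and the SCMPC controllers of \cite{SFFM}.

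There are $L\geq1$ state constraints $\BX_j:=\{x\,|\,C_jx\in\BY_j\}$, where $C_j\in\BR^{\rho_j\times n}$. Let $C$ be the matrix obtained by stacking all $C_j$.

\begin{assumption}[Control Problem]\label{Ass:Control}
(a) In the absence of disturbances, every state can be steered to zero in $n$ steps.
(b) For some $d\geq1$, the matrix $D:=CA^{d-1}B$ has full row rank and $CA^kB=0$ for $0\leq k<d-1$.
(c) The sets $\BY_j$ are compact and convex.
(d) For some $\alpha\in[1,2]$, the stage cost $\ell(x,u)$ lies between two positive multiples of $(|x|+|u|)^\alpha$.
\end{assumption}

Hence $\rho_j$ is the support rank of $\BX_j$. Part (d) covers the three stage costs proposed in \cite{SFFM} if their weights are nonsingular. The \emph{optimal control problem (OCP)} is
\begin{subequations}\label{Equ:OCP}
\begin{align}
\inf\quad&\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\bigl[\ell(x_t,u_t)\bigr],\\
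\text{s.t.}\quad&\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Pb\bigl[x_t\notin\BX_j\bigr]\leq\ep_j\qquad\forall\,j=1,\dots,L.
\end{align}
\end{subequations}
Hard input bounds are added in Corollary \ref{The:Bounded}.

By Assumption \ref{Ass:Control}(b), the \emph{predicted output} $v_t:=CA^dx_t+Du_t$ can be chosen freely, and
\begin{equation*}
Cx_{t+d}=v_t+e_t,\qquad e_t:=\sum_{k=0}^{d-1}CA^{d-1-k}w_{t+k}.
\end{equation*}
Let $v_{t,j}$ and $e_{t,j}$ be the blocks belonging to constraint $j$. Since $e_t$ is independent of $\CF_t$,
\begin{equation}\label{Equ:Risk}
\Pb\bigl[x_{t+d}\notin\BX_j\,\big|\,\CF_t\bigr]=V_j(v_{t,j}),\qquad V_j(v):=\Pb\bigl[v+e_{0,j}\notin\BY_j\bigr].
\end{equation}
The function $V_j$ is lower semi-continuous and tends to $1$ as $|v|\to\infty$. It therefore attains its minimum $\ep_j^0$ at some $v_j\op$. No level below this \emph{floor} is feasible. The levels are written as
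\begin{equation*}
\ep_j=\ep_j^0+(1-\ep_j^0)\,q_j,
\end{equation*}
where $q\in(0,1)^L$ is the \emph{slack}, and the value of the OCP is denoted $J\op(q)$. The subject of this paper is $J\op(\de\theta)$ as $\de\downarrow0$, for a fixed $\theta\in(0,\infty)^L$.

As in \cite{Seron}, the output is now regarded as the input of the zero dynamics. Let $D^+$ be a right inverse of $D$, and let the columns of $D_\perp$ span its kernel. Every input can be written as
\begin{equation}\label{Equ:Input}
u_t=D^+(v_t-CA^dx_t)+D_\perp(K_0x_t+u'_t).
\end{equation}
Here $K_0$ is chosen such that $A_z:=A-BD^+CA^d+BD_\perp K_0$ is nilpotent on the subspace reachable through $BD_\perp$. Let $\eta=\Pi x\in\BR^r$ be coordinates of the spectral projection onto the eigenvalues of $A_z$ with modulus greater than one. Then $\Pi BD_\perp=0$, so that
\begin{equation}\label{Equ:ZeroDyn}
\eta_{t+1}=F\eta_t+Gv_t+\omega_t,\qquad G:=\Pi BD^+,\quad\omega_t:=\Pi w_t.
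\end{equation}
The matrix $F^{-1}$ is Schur stable, and $(F,G)$ is controllable by Assumption \ref{Ass:Control}(a). The eigenvalues $z_1,\dots,z_r$ of $F$ are the \emph{unstable zeros} of $(A,B,C)$. They are ordered such that $\lambda_i:=\log|z_i|$ satisfies $\lambda_1\geq\dots\geq\lambda_r>0$.

\begin{assumption}[Uncertainty]\label{Ass:Noise}
(a) $\E|w_0|^2<\infty$, and $\ep_j^0<1$ for all $j$.
(b) $r\geq1$, and for each nonzero $\xi\in\BR^r$ at least one of the variables $\xi\tp F^k\omega_0$, $0\leq k<r$, has unbounded support.
\end{assumption}

For a plant with an unstable zero, this holds e.g.\ if $w_0$ is a nondegenerate Gaussian and each $\BY_j$ has an interior point. No density is required in general. Assumptions \ref{Ass:Control} and \ref{Ass:Noise} are in force throughout the paper. The letter $c$ denotes positive constants that may change from line to line, but never depend on $\de$, on a horizon length or on a schedule.

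\begin{remark}[Input Constraints]\label{Rem:Input}
Chance constraints on the inputs are included by appending the state $y_{t+1}=u_t$ and taking it as the output. The $z_i$ are then the unstable poles of the original plant. In particular, every controllable pair $(F,G)$ with $F^{-1}$ stable occurs in \eqref{Equ:ZeroDyn}. For $\BY_j=\{0\}$, the OCP becomes the problem of event-based control with a bound on the actuation rate of each group of inputs.
\end{remark}

\section{Control by Constraint Release}\label{Sec:Release}

\subsection{Pointwise-in-Time Constraints}

The starting point is that a bounded output cannot hold any direction of \eqref{Equ:ZeroDyn} in place. A quantitative version is needed, whose proof is given in Appendix \ref{Sec:Proofs}.

\begin{lemma}[Escape]\label{The:Escape}
For every $b>0$ there are $c,\kappa>0$ with the following property. Let $|\xi|=1$ and $\xi_t:=(F^{-t})\tp\xi$. Let $Z_0$ be $\CF_0$-measurable, let $\tilde v_t$ be adapted with $|\tilde v_t|\leq b$, and put
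\begin{equation*}
Z_{t+1}:=Z_t+\xi_{t+1}\tp(G\tilde v_t+\omega_t).
\end{equation*}
Then $\Pb\bigl[|Z_H|\leq\beta\bigr]\leq c\beta^\kappa$ for all $H\geq0$ and all $\beta\geq|\xi_H|$.
\end{lemma}

Suppose that a policy keeps $v_t$ uniformly bounded. Lemma \ref{The:Escape} applies to $Z_t=\xi_t\tp\eta_t$, with $\beta=|\xi_t|^{1/2}$ for large $t$. By the Borel--Cantelli lemma, $|\eta_t|\geq|\xi_t|^{-1/2}$ eventually, so the state diverges exponentially, almost surely. This is the case whenever all conditional probabilities \eqref{Equ:Risk} are kept below a fixed level smaller than one. A stabilizing controller must therefore give up the constraints from time to time, which the average-in-time formulation permits.

\subsection{Release Schedules}

For $S\subset\{1,\dots,L\}$, let $G_S$ consist of the columns of $G$ that belong to the constraints in $S$.

\begin{definition}[Schedule]
A \emph{schedule} is a sequence of sets $S_t\subset\{1,\dots,L\}$, either \emph{finite} ($0\leq t<H$) or \emph{periodic} ($t\in\mathbb{Z}$). Constraint $j$ is \emph{released} at $t$ if $j\in S_t$, and the release is \emph{full} if $S_t=\{1,\dots,L\}$. The Gramians of the schedule are given by
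\begin{equation}\label{Equ:Gramian}
W_t=F^{-1}\bigl(W_{t+1}+G_{S_t}G_{S_t}\tp\bigr)(F^{-1})\tp,
\end{equation}
with $W_H=I$ in the finite case, and as the unique bounded solution in the periodic case. Its \emph{gain} is $\Gamma:=\max_t\|W_t^{-1}\|^{1/2}$, which is infinite if some $W_t$ is singular.
\end{definition}

Let $\Gamma\op(q)$ be the infimum of the gains of all periodic schedules that release each constraint $j$ with frequency at most $q_j$. Three facts follow from \eqref{Equ:Gramian}.
\begin{itemize}
\item[(F1)] Every Gramian satisfies $W_t\preceq cI$. Hence a finite piece of a periodic schedule with gain $\Gamma$ has gain at most $c\Gamma$.
\item[(F2)] By controllability, $W_t\succeq I/c$ if $r$ consecutive full releases start at $t$. Hence finite schedules with gains at most $\Gamma$, each followed by $r$ full releases, can be concatenated to a periodic schedule with gain at most $c\Gamma$.
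\item[(F3)] Applying (F2) to an empty schedule of length of order $1/\de$ gives $\log\Gamma\op(\de\theta)=O(1/\de)$.
\end{itemize}

\begin{lemma}[Release Controller]\label{The:Controller}
Consider a finite schedule of length $H\geq1$ and gain $\Gamma$, and an adapted sequence with $|v_t^\circ|\leq b$. There is a causal control law on $H+n$ steps, linear in $x_0$, $w$ and $v^\circ$, such that $v_{t,j}=v^\circ_{t,j}$ whenever $t<H$ and $j\notin S_t$. With $\bar w:=\max_{t<H+n}|w_t|$, it satisfies
\begin{equation}\label{Equ:Amplitude}
\max_{t<H+n}\bigl(|x_t|+|u_t|\bigr)\leq cH^c\,\Gamma\,\bigl(b+|x_0|+\bar w\bigr),\qquad|x_{H+n}|\leq c\bar w.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_0:=\eta_0$ and $\zeta_s:=Gv^\circ_{s-1}+\omega_{s-1}$, which is known at time $s$. For $t<H$, use \eqref{Equ:Input} with $u'_t=0$. Let $v_t$ be $v_t^\circ$ plus the correction $\sum_{s\leq t}\Delta_{t,s}$ in the released blocks, where
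\begin{equation*}
\Delta_{t,s}:=-G_{S_t}\tp(F^{s-t-1})\tp W_s^{-1}\zeta_s.
\end{equation*}
Then $\eta_t=\sum_{s\leq t}\eta_{t,s}$, where $\eta_{s,s}=\zeta_s$ and $\eta_{t+1,s}=F\eta_{t,s}+G_{S_t}\Delta_{t,s}$. Expanding \eqref{Equ:Gramian} gives $\eta_{H,s}=(F^{s-H})\tp W_s^{-1}\zeta_s$ and
\begin{equation*}
|\eta_{H,s}|^2+\sum_{t=s}^{H-1}|\Delta_{t,s}|^2=\zeta_s\tp W_s^{-1}\zeta_s\leq\Gamma^2|\zeta_s|^2.
\end{equation*}
The recursion for $\eta_{t,s}$ is stable in reverse time, so $|\eta_{t,s}|\leq c\Gamma|\zeta_s|$. This bounds $\eta_t$ and $v_t$. The remaining modes of $A_z$ have modulus at most one, and they contribute a factor that is polynomial in $H$. In the last $n$ steps, apply the inputs that would steer $x_H$ to zero without disturbances.
\end{proof}

\subsection{Optimality of Scheduled Releases}

A general policy selects its releases after observing the disturbances, and it can also steer between them. The next lemma shows that it nevertheless produces a schedule that works for all disturbances. From here on, $H:=\lceil\de^{-3/2}\rceil$.

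\begin{lemma}[Extraction of a Schedule]\label{The:Extract}
For each $\gamma\in(0,1)$, the following holds for all sufficiently small $\de$. Suppose that a policy is feasible for the slack $\de\theta$ and has cost at most $e^{\alpha a}$, where $a\geq0$. Then there is a periodic schedule with frequencies at most $(1+\gamma)\de\theta$, with a full release in any $H+r$ consecutive steps, and with $\log\Gamma\leq a+\gamma/\de$.
\end{lemma}

\begin{proof}
Put $\gamma':=\gamma/4$. Choose $b$ such that $V_j(v)\geq\ep_j^0+(1-\ep_j^0)/(1+\gamma')$ for $|v|>b$ and all $j$, and define $\hat S_t:=\{j:|v_{t,j}|>b\}$. By \eqref{Equ:Risk}, the expected long-run frequency of $j\in\hat S_t$ is at most $(1+\gamma')\de\theta_j$.

Draw a starting time uniformly from $\{0,\dots,T-1\}$, independently of everything else, and relabel it as time $0$. If $T$ is large, the random schedule $\hat S:=(\hat S_0,\dots,\hat S_{H-1})$ releases $j$ at most $(1+2\gamma')\de\theta_jH$ times in expectation. Likewise, the expected total cost of the steps $0,\dots,H$ is at most $2(H+1)e^{\alpha a}$. Let $\mathcal{E}$ be the event that $\hat S$ has at most $\de^{-2/3}$ nonempty entries and that
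\begin{equation*}
|\eta_t|,\,|v_t|\leq e^{a+\gamma'/\de}\qquad\forall\,t=0,\dots,H.
\end{equation*}
Markov's inequality gives $\Pb[\mathcal{E}]\to1$ as $\de\to0$, uniformly over the policies.

Call a schedule \emph{bad} if its gain exceeds $e^{a+3\gamma'/\de}$. Fix a deterministic bad schedule $S$ of length $H$. There are a time $s$ and a unit vector $\xi$ such that, with $\xi_t:=(F^{s-t})\tp\xi$,
\begin{equation}\label{Equ:Weak}
\xi\tp W_s\xi=|\xi_H|^2+\sum_{t=s}^{H-1}\bigl|G_{S_t}\tp\xi_{t+1}\bigr|^2\leq e^{-2a-6\gamma'/\de}.
\end{equation}
Let $\tilde v_t$ be $v_t$ with the blocks in $\hat S_t$ set to zero. This sequence is adapted and bounded. By \eqref{Equ:ZeroDyn},
\begin{equation*}
Z:=\xi\tp\eta_s+\sum_{t=s}^{H-1}\xi_{t+1}\tp(G\tilde v_t+\omega_t)
=\xi_H\tp\eta_H-\sum_{t=s}^{H-1}\xi_{t+1}\tp G(v_t-\tilde v_t).
\end{equation*}
On $\mathcal{E}\cap\{\hat S=S\}$, the vector $v_t-\tilde v_t$ is supported on $S_t$. Hence \eqref{Equ:Weak} gives $|Z|\leq(H+1)e^{-2\gamma'/\de}\leq e^{-\gamma'/\de}$. Since also $|\xi_H|\leq e^{-\gamma'/\de}$, Lemma \ref{The:Escape} can be applied from time $s$ on, and
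\begin{equation*}
\Pb\bigl[\mathcal{E}\cap\{\hat S=S\}\bigr]\leq c\,e^{-\kappa\gamma'/\de}.
\end{equation*}
Only $\exp(O(\de^{-2/3}\log(1/\de)))$ schedules can occur on $\mathcal{E}$. By the union bound, the probability that $\hat S$ is bad tends to zero.

Now condition on $\hat S$ not being bad, and approximate the conditional law by rational weights. This yields a finite list of schedules, none of them bad, which release each $j$ at most $(1+3\gamma')\de\theta_jH$ times on average. Concatenate them as in (F2). The additional releases have frequency at most $r/H=o(\de)$.
\end{proof}

\begin{theorem}[Reduction to Schedules]\label{The:Reduction}
Let Assumptions \ref{Ass:Control}, \ref{Ass:Noise} hold and $\gamma\in(0,1)$. For all sufficiently small $\de$,
\begin{equation}\label{Equ:Reduction}
\log\Gamma\op\bigl((1+\gamma)\de\theta\bigr)-\frac\gamma\de
\;\leq\;\frac1\alpha\log J\op(\de\theta)\;\leq\;
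\log\Gamma\op\bigl((1-\gamma)\de\theta\bigr)+\frac\gamma\de.
\end{equation}
The upper bound is achieved by a periodic affine controller.
\end{theorem}

\begin{proof}
The cost is bounded away from zero, because $w_0$ is not constant. So the lower bound follows from Lemma \ref{The:Extract}, applied with $\gamma/2$.

For the upper bound, take a periodic schedule with frequencies at most $(1-\gamma)\de\theta$ whose gain $\Gamma$ is within a factor two of the infimum. Cut it into consecutive pieces of length $H$. Run the controller of Lemma \ref{The:Controller} on one piece after another, with $v^\circ_{t,j}=v_j\op$. Then $v_{t,j}\neq v_j\op$ with frequency at most $(1-\gamma)\de\theta_j+n/H\leq\de\theta_j$, so the policy is feasible by \eqref{Equ:Risk}. By (F1), \eqref{Equ:Amplitude} and $\E[\bar w^2]\leq cH$, its cost is at most $(cH^c\Gamma)^\alpha$.
\end{proof}

The controller in this proof leaves a part of order $\de$ of each violation level unused. This margin accommodates two features of \cite{SFFM}, namely hard input bounds and a distribution that is known only through samples.

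\begin{corollary}[Bounded Inputs]\label{The:Bounded}
Let $A$ be Schur stable. Let $\bar u\op(q)$ be the infimum of all $\bar u\geq1$ such that (\ref{Equ:OCP}b) can be met with $|u_t|\leq\bar u$. Then Lemma \ref{The:Extract} and \eqref{Equ:Reduction} also hold with the input bound in place of the $\alpha$-th root of the cost, i.e.\ with $\log\bar u\op$ in place of $\frac1\alpha\log J\op$.
\end{corollary}

\begin{proof}
A policy with $|u_t|\leq\bar u$ has cost at most $c\bar u^\alpha$, which gives the lower bound.

For the upper bound, put $M:=\de^{-2}$ and $\bar u:=cH^c\Gamma M$ with a large $c$. Modify each block of $H+n$ steps as follows. If the block starts with $|x|\leq c_1M$, apply the planned inputs until one of them would exceed $\bar u$, and zero thereafter. Otherwise apply zero throughout. Here $c_1\geq2$ is a constant for the second bound in \eqref{Equ:Amplitude}.

Let $\tilde x_t$ be the solution of \eqref{Equ:System} with zero input. It has bounded second moments, and $|x_t-\tilde x_t|\leq c\bar u$. Call a block \emph{calm} if $|w_t|,|\tilde x_t|\leq M$ throughout, including its end point. A calm block that starts with $|x|\leq c_1M$ runs as planned and ends with $|x|\leq c_1M$. Any other calm block ends with $|x|\leq M+c\|A^H\|\bar u\leq2M$, because $\log\bar u=O(1/\de)=o(H)$ by (F3). Hence the second of two consecutive calm blocks always runs as planned. A block fails to be calm with probability at most $cH/M^2=o(\de)$, which is within the margin.
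\end{proof}

\begin{remark}[Scenario Implementation]
If all floors are zero, then $v_j\op$ need not be known. At each step, draw $K:=\lceil\de^{-2}\rceil$ new samples $e_j^{(k)}$ of $e_{0,j}$. Let $v^\circ_{t,j}$ be the projection of a target, fixed before sampling, onto $\{v\,|\,v+e_j^{(k)}\in\BY_j\ \forall\,k\}$. This set contains $v_j\op$ almost surely and its diameter is at most that of $\BY_j$, so Lemma \ref{The:Controller} applies. A feasible convex scenario program with a unique solution and $\rho_j$ variables has an expected violation probability of at most $\rho_j/(K+1)$ \cite{CalCampi,SFM}. This is $o(\de)$, so the upper bound in \eqref{Equ:Reduction} is preserved.
\end{remark}

\section{Problem Structure and Cost Exponent}\label{Sec:Structure}

It remains to evaluate the optimal gain. For some intuition, consider a disturbance that excites all unstable zeros. Mode $i$ grows at the rate $\lambda_i$ until a release cancels it. One release can cancel several modes, but only if the released outputs act on them independently. The zeros therefore compete for the early releases.

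\subsection{Assignment of Zeros}

In this section the unstable zeros are simple. The \emph{direction} $g_i\neq0$ of $z_i$ is the row vector obtained by multiplying a left eigenvector of $F$ with $G$; it is the output direction of the zero. Let $g_{i,S}$ consist of its entries that belong to the constraints in $S$, and put $[r]:=\{1,\dots,r\}$.

\begin{definition}[Pattern and Exponent]\label{Def:Pattern}
(a) A \emph{pattern} is a periodic sequence of releases $(t_k,S_k)$, $k\in\mathbb{Z}$, with strictly increasing real times $t_k$ and nonempty sets $S_k\subset\{1,\dots,L\}$.

(b) An \emph{assignment} of $I\subset[r]$ after $s\in\BR$ maps each $i\in I$ to a release $k(i)$ with $t_{k(i)}>s$. For each $k$, the vectors $g_{i,S_k}$ with $k(i)=k$ must be linearly independent. The \emph{price} of the assignment is $\sum_{i\in I}\lambda_i(t_{k(i)}-s)$, and $f_s(I)$ denotes the least price.

(c) The \emph{height} of the pattern is the largest marginal price of a zero,
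\begin{equation*}
\sup_{s\in\BR}\;\max_{i\in[r]}\;\Bigl\{f_s([r])-f_s([r]\setminus\{i\})\Bigr\},
\end{equation*}
and it is infinite if $[r]$ has no assignment.

(d) The \emph{exponent} $\Lambda(\theta)$ is the infimum of the heights of all patterns that release each constraint $j$ at most $\theta_j$ times per unit of time, on average.
\end{definition}

The exponent depends only on the moduli of the zeros and on the linear dependencies among their directions. Rescaling time shows that $\Lambda(\de\theta)=\Lambda(\theta)/\de$. Marginal prices decrease between two releases, so the supremum in (c) is attained at a release time. Every height is at least $\lambda_1$ times the largest gap, and evenly spaced full releases have finite height. Hence $0<\Lambda(\theta)<\infty$.

A periodic schedule is regarded as a pattern by giving the time $t+1$ to a release at step $t$. In modal coordinates, its Gramian is $W_s=MM^*$. The matrix $M$ consists of those columns $(t,l)$ of the array
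\begin{equation}\label{Equ:Array}
\bigl(z_i^{-t}g_{i,l}\bigr),\qquad i\in[r],\quad t\geq1,
\end{equation}
for which the output $l$ is released at step $s+t-1$.

Expand a minor of \eqref{Equ:Array} by Laplace's rule, grouping its columns by their times. This gives at most $r!$ \emph{terms}, each of the form $\prod_iz_i^{-t(i)}$ times a signed product of minors of the directions. The nonzero coefficients come from a finite set. For a minor of $M$, each nonzero term belongs to an assignment, and its modulus is $e^{-\text{price}}$ up to a bounded factor. Conversely, each assignment gives a nonzero term of some minor of $M$. Estimating determinants by optimal assignments is a standard device in structural systems theory \cite{Murota}. Here the terms may nearly cancel, and this has to be excluded for all schedules at once.

Fix the directions, the signs of the real zeros, and the pairing of the complex ones. The zeros are then described by a vector $y\in\BR^r$ of log-moduli and arguments, and `almost every' refers to the Lebesgue measure in $y$. Put $\nu:=r!$ and $c_*:=\nu^2(r+4)$. The zeros are called \emph{$N$-regular} if the following holds for every minor of \eqref{Equ:Array} with times at most $N$ and at least one nonzero term: its modulus exceeds $N^{-c_*}$ times that of its largest term.

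\begin{lemma}[Regular Zeros]\label{The:Regular}
For any directions, almost every choice of the zeros is $N$-regular for all sufficiently large $N$.
\end{lemma}

The proof is given in Appendix \ref{Sec:Proofs}.

\begin{lemma}[Gain and Height]\label{The:Height}
Let the zeros be $N$-regular, $N\geq2$. If a periodic schedule satisfies $f_s([r])\leq\lambda_rN$ for all $s$, then its height differs from $\log\Gamma$ by at most $c\log N$.
\end{lemma}

\begin{proof}
Let $W_s[I]$ be the principal submatrix of $MM^*$ with rows $I$. By the Cauchy--Binet formula, $\det W_s[I]$ is the sum of the squared moduli of the minors of $M$ with rows $I$. At most $ct^r$ of them have the latest time $t$, and each of these is bounded by $c\exp(-\max\{f_s(I),\lambda_rt\})$. On the other hand, a cheapest assignment of $I$ uses only times up to $N$, so regularity bounds one minor from below. Together,
\begin{equation*}
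N^{-c}e^{-2f_s(I)}\leq\det W_s[I]\leq N^ce^{-2f_s(I)}.
\end{equation*}
The claim follows from
\begin{equation}\label{Equ:Trace}
\tr W_s^{-1}=\sum_{i=1}^r\frac{\det W_s[[r]\setminus\{i\}]}{\det W_s},
\end{equation}
since the trace in modal coordinates equals $\|W_s^{-1}\|$ up to a bounded factor.
\end{proof}

\subsection{Cost Exponent}

\begin{theorem}[Cost Exponent]\label{The:Exponent}
For every choice of the zero directions, and almost every choice of the unstable zeros, the following holds. If a problem with these zeros and directions satisfies Assumptions \ref{Ass:Control}, \ref{Ass:Noise}, then for all $\theta\in(0,\infty)^L$
\begin{equation}\label{Equ:Exponent}
\lim_{\de\downarrow0}\;\de\log J\op(\de\theta)=\alpha\,\Lambda(\theta).
\end{equation}
If $A$ is Schur stable, then also $\de\log\bar u\op(\de\theta)\to\Lambda(\theta)$.
\end{theorem}

\begin{proof}
Put $N:=\lceil\de^{-2}\rceil$. By Lemma \ref{The:Regular}, it can be assumed that the zeros are simple and $N$-regular for all small $\de$.

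Apply Lemma \ref{The:Extract} with $a=\frac1\alpha\log J\op(\de\theta)+c$. In the resulting schedule, the zeros can be assigned to the next $r$ full releases, so $f_s([r])\leq cH\leq\lambda_rN$. Lemma \ref{The:Height} gives
\begin{equation}\label{Equ:Lower}
\frac{\Lambda(\theta)}{(1+\gamma)\de}\leq\frac1\alpha\log J\op(\de\theta)+\frac\gamma\de+c\log N.
\end{equation}

Conversely, take a pattern with rates at most $\theta$ and finite height $E$. Dilate it by the least factor above $1/((1-\gamma)\de)$ that makes its period an integer, and round its times up to integers. For small $\de$ the times remain distinct. Seen from a release time, rounding changes each price by at most $\sum_i\lambda_i$. The result is a schedule with frequencies at most $(1-\gamma)\de\theta$, with height $E/((1-\gamma)\de)+O(1)$, and with $f_s([r])=O(1/\de)$. By Lemma \ref{The:Height} and Theorem \ref{The:Reduction},
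\begin{equation*}
\frac1\alpha\log J\op(\de\theta)\leq\frac{E}{(1-\gamma)\de}+\frac\gamma\de+O(\log N).
\end{equation*}
Multiply both bounds by $\de$, and let $\de\to0$, $\gamma\to0$ and $E\to\Lambda(\theta)$. The last claim follows in the same way from Corollary \ref{The:Bounded}.
\end{proof}

The directions are in \emph{general position} if, for each nonempty $S$, any family of at most $\sum_{j\in S}\rho_j$ of the vectors $g_{i,S}$ is linearly independent. For constraints of equal rank, the exponent then has a closed form.

\begin{theorem}[General Position]\label{The:General}
If all constraints have the support rank $\rho$ and the directions are in general position, then
\begin{equation}\label{Equ:General}
\Lambda(\theta)=\frac{\lambda_1+\lambda_{\rho+1}+\lambda_{2\rho+1}+\dots}{\theta_1+\dots+\theta_L},
\end{equation}
where $\lambda_i:=0$ for $i>r$.
\end{theorem}

\begin{proof}
Replace each release $(t,S)$ by $|S|$ copies of the time $t$. By general position, each copy accepts any $\rho$ zeros and no more. Let $t_1\leq t_2\leq\dots$ be the copies after $s=:t_0$. By the rearrangement inequality,
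\begin{equation*}
f_s([r])=\sum_{i=1}^r\lambda_i\bigl(t_{\lceil i/\rho\rceil}-s\bigr),\qquad
\min_{i}f_s([r]\setminus\{i\})=\sum_{i=2}^r\lambda_i\bigl(t_{\lceil(i-1)/\rho\rceil}-s\bigr).
\end{equation*}
Their difference is $\sum_{k\geq0}\lambda_{k\rho+1}(t_{k+1}-t_k)$. If $\tau_l$ denotes the periodic sequence of gaps between the copies, then the height is
\begin{equation*}
\max_l\;\sum_{k\geq0}\lambda_{k\rho+1}\,\tau_{l+k}.
\end{equation*}
Indices with $\tau_l=0$ may be included here. Since the $\lambda_i$ are nonincreasing, their value does not exceed that of $l+1$.

The maximum is at least the average over one period. This average is $\sum_k\lambda_{k\rho+1}$ times the mean gap, and the mean gap is at least $1/\sum_j\theta_j$. Equality is approached by evenly spaced releases of single constraints, in rational proportions close to $\theta$.
\end{proof}

The reason for \eqref{Equ:General} is that one release cancels $\rho$ modes at once, so only the fastest mode of each group of $\rho$ matters. Note also that the slacks of the constraints enter only through their sum.

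\subsection{Exceptional Zeros}

It is natural to ask whether `almost every' in Theorem \ref{The:Exponent} can be replaced by an open and dense set of zeros. This is false even in general position, because a resonance between a complex zero and the release period can lower the cost by an exponential factor.

\begin{theorem}[Resonance]\label{The:Resonance}
Let $L=1$, $\rho_1=2$, $r=5$, and fix directions in general position. Consider zeros with $z_1,z_2,z_5$ real, $z_4=\bar z_3\notin\BR$, and $\lambda_1>\lambda_2>\lambda_3=\lambda_4>\lambda_5$. For a dense $G_\delta$ set of such zeros, every corresponding problem with Assumptions \ref{Ass:Control}, \ref{Ass:Noise} satisfies
\begin{equation*}
\liminf_{\de\downarrow0}\de\log J\op(\de)<\alpha(\lambda_1+\lambda_3+\lambda_5)\leq\limsup_{\de\downarrow0}\de\log J\op(\de).
\end{equation*}
\end{theorem}

\begin{proof}
Being $N$-regular is an open condition. By Lemma \ref{The:Regular}, the zeros that are $N$-regular for infinitely many $N$ form a dense $G_\delta$ set. For these, \eqref{Equ:Lower} holds along the corresponding values $\de=N^{-1/2}$. Together with Theorem \ref{The:General}, this gives the second inequality.

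Let $D_{ik}$ be the determinant of the rows $g_i,g_k$, and put $\varphi:=\arg z_3$ and $\varphi_0:=\arg(D_{23}D_{45})$. The zeros for which
\begin{equation}\label{Equ:Resonance}
|\sin(\tau\varphi+\varphi_0)|<e^{-\tau}
\end{equation}
holds for infinitely many integers $\tau\geq1$ form another dense $G_\delta$ set. By Baire's theorem, it suffices to prove the first inequality for these zeros.

For such a $\tau$, release the constraint every $\tau$ steps. Since the powers of $F^{-1}$ are bounded, the gain is determined up to a constant by the Gramian $W$ whose columns have the times $\tau,2\tau,\dots$. The unique cheapest assignment of all five zeros is $\{1,2\},\{3,4\},\{5\}$. Call its price $f$. All prices are proportional to $\tau$, so its term dominates and $\det W\geq e^{-2f}/c$ for large $\tau$.

The cheapest assignments of four zeros are $\{2,3\},\{4,5\}$ and $\{2,4\},\{3,5\}$. Both have the price $f'=f-(\lambda_1+\lambda_3+\lambda_5)\tau$. All others have a price of at least $f'+\kappa'\tau$, for some fixed $\kappa'\in(0,1)$. The two cheapest terms belong to the same minor, where they appear as complex conjugates with opposite signs. Their sum has the modulus
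\begin{equation*}
2\,|D_{23}D_{45}|\,|\sin(\tau\varphi+\varphi_0)|\,e^{-f'}\leq c\,e^{-f'-\tau},
\end{equation*}
by \eqref{Equ:Resonance}. Summing over all minors as in Lemma \ref{The:Height} and using \eqref{Equ:Trace} yields
\begin{equation*}
\log\Gamma\leq(\lambda_1+\lambda_3+\lambda_5-\kappa')\,\tau+O(\log\tau).
\end{equation*}
Now apply Theorem \ref{The:Reduction} with $(1-\gamma)\de=1/\tau$ and a small $\gamma$.
\end{proof}

\section{Examples}\label{Sec:Exam}

The following values of $\Lambda$ are computed directly from Definition \ref{Def:Pattern}. They are the cost exponents for almost every choice of the zeros, and corresponding plants exist by Remark \ref{Rem:Input}.

\subsection{Joint and Individual Chance Constraints}

Consider two outputs and three real unstable zeros. Table \ref{Tab:Exam} compares several configurations with the same total slack $\sum_j\theta_j=1$. The first and the last row are instances of Theorem \ref{The:General}. In the other rows, the prices split into a sum over the classes of parallel directions. The proof of Theorem \ref{The:General} then applies to each class with $\rho=1$, and even spacing is optimal for all classes at once.

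\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l||l}
constraints & directions $g_1,g_2,g_3$ & $\Lambda$\\ \hline\hline
joint & general position & $\lambda_1+\lambda_3$\\
joint & $(1,0),(0,1),(0,1)$ & $\max\{\lambda_1,\lambda_2+\lambda_3\}$\\
joint & $(1,0),(1,0),(0,1)$ & $\lambda_1+\lambda_2$\\
joint & all parallel & $\lambda_1+\lambda_2+\lambda_3$\\
individual & general position & $\lambda_1+\lambda_2+\lambda_3$
\end{tabular}
\caption{Exponents for two constrained outputs and three unstable zeros.\label{Tab:Exam}}
\end{table}

The second and the third row show that a special structure of the directions can lower the exponent as well as raise it.

\subsection{Unevenly Spaced Releases}\label{Sec:Uneven}

Consider one constraint of rank four, with $\theta=1$, and ten real zeros of the following types. Here $\mathbf{e}_k$ are the unit vectors, and $\lambda$ is called the \emph{weight} of a zero.
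\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c||ccccc}
type & $\mathsf{a}$ & $\mathsf{b}$ & $\mathsf{p}$ & $\mathsf{x}$ & $\mathsf{y}$\\ \hline\hline
number & 1 & 1 & 4 & 2 & 2\\
weight & 4 & 3 & 2 & 1 & 1\\
direction & $\mathbf{e}_3+\mathbf{e}_4$ & $\mathbf{e}_4$ & $\mathbf{e}_1+k\mathbf{e}_2,\ k=1,\dots,4$ & $\mathbf{e}_3$ & $\mathbf{e}_1+\mathbf{e}_3$
\end{tabular}
\end{center}
Call the zeros of the types $\mathsf{p},\mathsf{x},\mathsf{y}$ \emph{small}. A release accepts at most three small zeros, among them at most two $\mathsf{p}$, one $\mathsf{x}$ and one $\mathsf{y}$. It also accepts $\mathsf{a}$ and $\mathsf{b}$, but together these two take the place of an $\mathsf{x}$.

Let $\tau_1,\tau_2,\dots$ be the gaps after a release time. In the price of an assignment, $\tau_k$ is multiplied by the weight not served by the first $k-1$ releases. The small zeros have the total weight $12$, of which one release serves at most $5$. Hence the least price without $\mathsf{a}$ is $15\tau_1+7\tau_2+2\tau_3$, attained by $\mathsf{bppx}|\mathsf{ppy}|\mathsf{xy}$. The assignments $\mathsf{appx}|\mathsf{bppy}|\mathsf{xy}$ and $\mathsf{abpp}|\mathsf{pxy}|\mathsf{pxy}$ show that the marginal price of $\mathsf{a}$ is at most
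\begin{equation}\label{Equ:Marginal}
4\tau_1+\min\{3\tau_2,\;\tau_2+2\tau_3\}.
\end{equation}

For unit gaps, both of these assignments have the price $31$, which is optimal by the following two cases.
\begin{itemize}
\item If $\mathsf{a}$ and $\mathsf{b}$ do not share the first release, they contribute at least $10$. The small zeros contribute at least $12+7+2=21$.
\item If they do, they contribute $7$. The first release then serves at most two small zeros, and the first two releases at most five. What remains is either a weight of at least $4$, or three zeros of weight $1$, two of which are parallel. So the small zeros contribute at least $12+8+4=24$.
\end{itemize}
Thus the marginal price of $\mathsf{a}$ is $31-24=7$, and even spacing has a height of at least $7$.

For unit gaps, all other marginal prices are at most $6$. Indeed, without $\mathsf{b}$ the price is at least $4+21$. Without an $\mathsf{x}$ or a $\mathsf{y}$, it is at least $7+(11+6+1)$. Without a $\mathsf{p}$, the two cases above give at least $10+(10+5+1)$ and $7+(10+6+2)$.

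Now repeat the gaps $(1+2\sigma,\,1+5\sigma,\,1-7\sigma)$, whose mean is one. For their three cyclic shifts, \eqref{Equ:Marginal} equals $7-\sigma$, $7-\sigma$ and $7-22\sigma$. The other marginal prices are at most $6+O(\sigma)$. For small $\sigma>0$ this pattern is therefore strictly better than even spacing. The heights of both patterns are continuous in the weights, so the same holds on a nonempty open set of simple zeros.

\section{Conclusion}\label{Sec:Conc}

The optimal control problem with average-in-time chance constraints has been analyzed for right-invertible, non-minimum-phase plants with a common delay, compact output constraints and unbounded additive disturbances. As the slack vanishes, the problem reduces to the scheduling of constraint releases. For all zero directions and almost all zero locations, the growth rate of the optimal cost is the value of an assignment problem. In general position and for a common support rank $\rho$, only every $\rho$-th zero contributes.

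The results determine the cost up to a factor $e^{o(1/\de)}$, which may be significant for moderate violation levels. They do not cover uncertain system matrices, and no closed form of $\Lambda$ is claimed for arbitrary directions.

\appendix
\section{Proof of Lemmas \ref{The:Escape} and \ref{The:Regular}}\label{Sec:Proofs}

\subsection*{Proof of Lemma \ref{The:Escape}}

Fix $n_0\geq r$ with $\|F^{-n_0}\|\leq1/4$, and put $m_k:=Z_{kn_0}/|\xi_{kn_0}|$. Then
\begin{equation*}
m_{k+1}=a_km_k+b_k+\hat\xi_k\tp\Omega_k,\qquad\Omega_k:=\sum_{i=0}^{n_0-1}F^{n_0-1-i}\omega_{kn_0+i}.
\end{equation*}
Here $a_k\in[4,\|F^{n_0}\|]$ and the unit vector $\hat\xi_k$ are deterministic, the contribution $b_k$ of $\tilde v$ is bounded by a constant $c_1$, and $\Omega_k$ is independent of $\CF_{kn_0}$. Choose $M\geq\max\{2,c_1\}$ with $M^2\geq4\E|\Omega_0|^2$, and define $\phi(m):=\min\{1,M^2/m^2\}$.

Suppose that $|m_k|>M$. Then $|m_{k+1}|\geq2|m_k|$ unless $|\Omega_k|>|m_k|$. By Markov's inequality,
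\begin{equation*}
\E\bigl[\phi(m_{k+1})\,\big|\,\CF_{kn_0}\bigr]\leq\frac{\phi(m_k)}4+\frac{\E|\Omega_0|^2}{m_k^2}\leq\frac{\phi(m_k)}2.
\end{equation*}

Suppose that $|m_k|\leq M$. Then $|m_{k+1}|>2M$ with a conditional probability of at least
\begin{equation*}
p_0:=\inf_{|\hat\xi|=1}\Pb\bigl[|\hat\xi\tp\Omega_0|>(\|F^{n_0}\|+3)M\bigr].
\end{equation*}
Each of these probabilities is positive, because $\hat\xi\tp\Omega_0$ is a sum of independent variables, one of which is unbounded by Assumption \ref{Ass:Noise}(b). They are lower semi-continuous in $\hat\xi$ by Fatou's lemma, so $p_0>0$. In this case $\phi(m_k)=1$, and the conditional expectation of $\phi(m_{k+1})$ is at most $1-3p_0/4$.

Together, the two cases give $\E[\phi(m_k)]\leq\varrho^k$, where $\varrho:=\max\{1/2,1-3p_0/4\}<1$.

It can be assumed that $\beta<1$. Let $k$ be the largest integer with $\|F\|^{-kn_0}>\beta$. Then $|\xi_t|>\beta$ for all $t\leq kn_0$, which implies $H>kn_0$. Since $F^{-1}$ is stable, the conditional second moment of $Z_H-Z_{kn_0}$ given $\CF_{kn_0}$ is at most $c|\xi_{kn_0}|^2$. If $|m_k|>M$ and $|Z_H|\leq\beta$, then $|Z_H-Z_{kn_0}|\geq|m_k||\xi_{kn_0}|/2$. Therefore
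\begin{equation*}
\Pb\bigl[|Z_H|\leq\beta\bigr]\leq c\,\E[\phi(m_k)]\leq c\varrho^k\leq c\beta^\kappa,\qquad\kappa:=\frac{\log(1/\varrho)}{n_0\log\|F\|}.
\end{equation*}

\subsection*{Proof of Lemma \ref{The:Regular}}

The following consequence of the Carbery--Wright inequality \cite{CarberyWright} is used. Let $Q\neq0$ be a polynomial of degree at most $\nu$ on $[0,1]^r$, and let $\|Q\|$ be the largest modulus of its coefficients. Then the set $\{|Q|\leq u\|Q\|\}$ has volume at most $cu^{1/\nu}$, where $c$ depends only on $r$ and $\nu$. For complex coefficients, apply this to the real or the imaginary part.

Fix a minor with times at most $N$ and at least one nonzero term. As a function of $y$, it has the form
\begin{equation*}
P(y)=\sum_\mu c_\mu e^{\mu\tp y},
\end{equation*}
with at most $\nu$ terms and complex frequencies $|\mu|\leq cN$. A real zero with the time $t$ contributes the entry $-t$ to $\mu$. A conjugate pair with the times $t,t'$ contributes the entries $-(t+t')$ and $-\mathrm{i}(t-t')$. Hence the frequencies of any two terms differ by at least one, in modulus, in some entry.

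Consider a cube of side $\sigma:=N^{-\nu(r+4)}$ with the corner $y_0$. Let $\mu$ belong to the largest term at $y_0$, and let $m_0$ be the modulus of this term. For each other frequency $\mu'$, pick an entry $k(\mu')$ in which it differs from $\mu$. The operator
\begin{equation*}
\prod_{\mu'\neq\mu}\bigl(\partial_{k(\mu')}-\mu'_{k(\mu')}\bigr)
\end{equation*}
annihilates the other terms and does not decrease the modulus of the largest one. So some partial derivative of $P$ of order less than $\nu$ has a modulus of at least $m_0(cN)^{1-\nu}$ at $y_0$.

Let $Q$ be the Taylor polynomial of degree $\nu-1$ of $y\mapsto P(y_0+\sigma y)$. For large $N$, on the unit cube,
\begin{equation*}
\|Q\|\geq\frac{m_0}{c}\Bigl(\frac\sigma N\Bigr)^{\nu-1},\qquad
|P(y_0+\sigma y)-Q(y)|\leq R:=c\,m_0(\sigma N)^\nu.
\end{equation*}
The share of the cube on which $|Q|\leq2R$ is therefore at most $c(\sigma N^{2\nu})^{1/\nu}=cN^{-r-2}$. On the rest of the cube, $|P|>R>2m_0N^{-c_*}$, while every term is bounded by $2m_0$.

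Cover a given bounded set of vectors $y$ by such cubes. There are at most $cN^r$ minors with times up to $N$. So the vectors in this set that are not $N$-regular have a measure of at most $cN^{-2}$, and the Borel--Cantelli lemma completes the proof.

\end{document}
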